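\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LR}{\mathit{LR}}
\newcommand{\Ae}{\mathrm{Aetel}}
\newcommand{\Te}{\mathrm{Tetel}}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of the limit theorems for adjusted and two-stage\\
exponentially tilted empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusted exponentially tilted empirical likelihood (AETEL) and its two-stage
version (TETEL) were proposed by Shi et al.\ (2011) for longitudinal
neuroimaging data. Their use rests on the asymptotic normality of the estimators
and the chi-square limits of the likelihood ratio statistics. The purpose of
this paper is to give a short, self-contained proof of these results. An
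elementary finite-sample lemma bounds the likelihood criterion above and below
in terms of a quadratic form and a leverage. This one lemma yields consistency,
the root-$n$ rate, the reduction to least squares and the behavior of the
spatial weights. The likelihood is never differentiated in the parameter, and
the Lagrange multiplier is never expanded. For AETEL, the proof needs only the
usual assumptions of the generalized method of moments.
\end{abstract}

\section{Introduction}

Longitudinal imaging studies produce repeated measurements at every voxel of a
brain region, and both their distribution and their temporal correlation are
hard to model. Shi et al.\ (2011) therefore based inference on estimating
equations. Their AETEL method adds the pseudo-observation of Chen, Variyath and
Abraham (2008) to the exponentially tilted empirical likelihood (ETEL) of
Schennach (2007). Their TETEL method then pools neighboring voxels, with weights
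computed from a first AETEL fit. Their Theorem~2.1 gives the limit laws of the
AETEL estimator, of the test of a linear hypothesis and of the goodness-of-fit
test. Their Theorem~2.2 gives the first two of these for TETEL.

There is an established route to results of this kind [Qin and Lawless (1994),
Newey and Smith (2004)]. One bounds the Lagrange multiplier, proves consistency,
linearizes the joint first-order conditions for the multiplier and the
parameter, inverts a partitioned matrix, and substitutes the solution into an
expansion of the likelihood. A constrained hypothesis requires a further
expansion. The closest predecessors of the theorems considered here are
Theorem~3 of Schennach (2007), for ETEL without adjustment, and the results for
adjusted likelihoods in Chen, Variyath and Abraham (2008) and Zhu et al.\
(2009). More direct arguments are known for empirical likelihood at a fixed
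parameter value [Owen (1990), Hjort, McKeague and Van Keilegom (2009)], and for
profiles of means in which the same divergence selects and scores the weights
[Duchi, Glynn and Namkoong (2021), Namkoong (2026)].

Two features make AETEL and TETEL harder to treat directly. The first is that the
weights are selected by one divergence and scored by another. The criterion is
thus not defined as the optimal value of a convex program, and it has to be
controlled over the whole parameter space. The second is that the pooled
equations of TETEL depend on the entire sample. To remove dissimilar voxels from
them, one needs a growth rate for the criterion at false parameter values, which
a local expansion does not provide.

We handle both features with one deterministic comparison. Let $L$ be minus twice
the log AETEL ratio at a given parameter value. Regress a vector of ones on the
$n+1$ values of the estimating function, and let $Q$ be the fitted sum of squares
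and $\rho^2\le1$ the largest leverage. Then
\begin{equation}\label{key}
\sqrt Q\le\sqrt L+\frac{\rho L}{2},
\qquad\text{and}\qquad
\sqrt L\le\frac{\sqrt Q}{1-\rho\sqrt Q}\quad\text{if }\rho\sqrt Q<1 .
\end{equation}
The first inequality holds at every parameter value, and it gives consistency,
the root-$n$ rate and the growth rate just mentioned. Near the true value $\rho$
is small, so the two inequalities give $L=Q+o_p(1)$. What remains is a linear
least squares problem.

Several ingredients are borrowed. The form $Q$ is the continuous-updating
criterion of Hansen, Heaton and Yaron (1996), applied to the augmented sample.
The self-bounding step behind the second inequality adapts the bound on the
multiplier in Owen (1990), and estimates of a similar shape are familiar for
self-concordant functions [see Owen (2013) for their link with empirical
likelihood]. Stating assumptions on sample averages, so that estimated equations
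are covered, follows Hjort, McKeague and Van Keilegom (2009). The passage from a
quadratic approximation to the limit laws is classical [Chernoff (1954), Pakes
and Pollard (1989)]. Our contribution is the comparison (\ref{key}) and its use
in place of the separate consistency argument and the joint expansions.

Section~\ref{sec2} defines the methods and states the two theorems.
Section~\ref{sec3} contains concluding remarks. The assumptions and complete
proofs are in the Appendix.

\section{Model and methods}\label{sec2}

\subsection{Estimating equations}

Let $\mathbf z_i$ collect the repeated responses and covariates of subject $i$ at
a given voxel, for $i=1,\dots,n$. The model specifies functions
$g_i(\theta)=g(\mathbf z_i,\theta)\in\mathbb R^r$ of
$\theta\in\Theta\subset\mathbb R^p$, with $r\ge p$, that have mean zero at the
true value $\theta_0$. Write $\bar g=n^{-1}\sum_{i=1}^ng_i$ and
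\begin{equation}\label{DV}
D=\lim_{n\to\infty}\partial_\theta\bar g(\theta_0),\qquad
V=\lim_{n\to\infty}n^{-1}\sum_{i=1}^ng_i(\theta_0)^{\otimes2},
\end{equation}
where the limits are in probability, $D$ is $p\times r$, and
$v^{\otimes2}=vv^T$. We use $|\cdot|$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix.

\subsection{Adjusted exponentially tilted empirical likelihood}

Put $m=n+1$ and $a_n=\max(1,\log(n)/2)$, and append the pseudo-observation
$g_m(\theta)=-a_n\bar g(\theta)$. The rescaled probabilities
$w_i(\theta)=m\hat p_i(\theta)$ solve
\begin{equation}\label{tilt}
\min_w\sum_{i=1}^mw_i\log w_i
\quad\text{subject to}\quad
w_i\ge0,\quad\sum_{i=1}^mw_i=m,\quad\sum_{i=1}^mw_ig_i(\theta)=0 ,
\end{equation}
and the criterion is
\[
L(\theta)=2m\,\ell_{\Ae}(\theta)=-2\sum_{i=1}^m\log w_i(\theta)\ge0 .
\]
The estimator $\hat\theta_{\Ae}$ minimizes $L$ over $\Theta$. It is enough that it
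attain the infimum up to $o_p(1)$. For the hypothesis
$H_0:R\theta=\mathbf b_0$, where $R$ is a $c_0\times p$ matrix of rank $c_0$, and
for goodness of fit, the statistics are
\begin{equation}\label{LR}
\LR_{\Ae}=\inf_{R\theta=\mathbf b_0}L(\theta)-\inf_\theta L(\theta),
\qquad
\LR_{\mathrm{GF}}=\inf_\theta L(\theta).
\end{equation}
Shi et al.\ (2011) write these with suprema. Those formulas must be read as
applying to the log likelihood $-\ell_{\Ae}$, which gives (\ref{LR}).

\begin{thm}\label{thm1}
Under assumptions \textup{(C1)--(C4)} in the Appendix:
\begin{enumerate}
\item[\textup{(a)}] $\sqrt n(\hat\theta_{\Ae}-\theta_0)\to N(0,\Sigma)$ in
distribution, with $\Sigma=(DV^{-1}D^T)^{-1}$;
\item[\textup{(b)}] if $R\theta_0=\mathbf b_0$, then $\LR_{\Ae}\to\chi^2(c_0)$ in
distribution;
\item[\textup{(c)}] if $r>p$, then $\LR_{\mathrm{GF}}\to\chi^2(r-p)$ in
distribution.
\end{enumerate}
\end{thm}

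These are all the conclusions of Theorem~2.1 of Shi et al.\ (2011). For
independent and identically distributed (i.i.d.)\ subjects, the assumptions follow
from the usual conditions for the generalized method of moments [Newey and
McFadden (1994)]. Namely, $\Theta$ is compact; $\theta_0$ is an interior point and
the only zero of $Eg_1$; $g_1$ is almost surely continuous at each $\theta$ and
continuously differentiable on a ball $U$ about $\theta_0$; $D$ and $V$ have full
rank; and
\[
E\sup_\Theta|g_1|<\infty,\qquad E\sup_U|\partial_\theta g_1|<\infty,\qquad
E|g_1(\theta_0)|^2<\infty .
\]
This is weaker than Assumption~1 of Schennach (2007), which requires
$E\sup_\Theta|g_1|^{2+\delta}<\infty$. Section~\ref{verify} proves this
implication, and also covers independent subjects with different distributions,
as arise with unequal visit schedules.

Shi et al.\ (2011) list their own assumptions (A1)--(A7) only in a separate
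supplement, which we were unable to consult. We therefore state ours in full and
do not claim an item-by-item comparison with that list.

\subsection{Two-stage adaptive estimation}

Fix a voxel $d$, and let $\mathcal N$ be the finite set consisting of $d$ and its
closest neighbors. For $d'\in\mathcal N$, write
$g_i(\theta;d')=g(\mathbf z_i(d'),\theta)$, with true value $\theta_0(d')$ and
criterion $L(\theta;d')$. The first stage computes $\hat\theta_{\Ae}(d')$ and the
weights
\begin{equation}\label{omega}
\omega(d';d)=\exp\Bigl[-\Bigl\{L(\hat\theta_{\Ae}(d');d)
-\inf_\theta L(\theta;d)\Bigr\}\Big/C_n\Bigr]\in(0,1],
\end{equation}
where $C_n=\chi^2_{1-\alpha}(p)\log(n)/5$ for a fixed $\alpha\in(0,1)$. The second
stage applies AETEL to
\[
\tilde g_i(\theta)=\sum_{d'\in\mathcal N}\omega(d';d)\,g_i(\theta;d'),
\qquad i=1,\dots,n .
\]
The resulting estimator and ratio statistic are $\hat\theta_{\Te}(d)$ and
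$\LR_{\Te}(d)$.

\begin{thm}\label{thm2}
Under assumptions \textup{(C5)} and \textup{(C6)} in the Appendix, the limits
\textup{(\ref{DV})} exist for the functions $\tilde g_i$ at $\theta_0(d)$. Call them
$D(d)$ and $V(d)$. Then:
\begin{enumerate}
\item[\textup{(a)}] $\sqrt n\{\hat\theta_{\Te}(d)-\theta_0(d)\}\to N(0,\Sigma(d))$ in
distribution, with $\Sigma(d)=\{D(d)V(d)^{-1}D(d)^T\}^{-1}$;
\item[\textup{(b)}] if $R\theta_0(d)=\mathbf b_0$, then
$\LR_{\Te}(d)\to\chi^2(c_0)$ in distribution.
\end{enumerate}
\end{thm}

These are the conclusions of Theorem~2.2 of Shi et al.\ (2011). Neighbors may be
arbitrarily dependent within a subject, subject to the assumptions, and may have
different true values. The proof shows that $\omega(d';d)$ tends to one if
$\theta_0(d')=\theta_0(d)$, and otherwise tends to zero faster than any power of
$n$. Theorem~\ref{thm2} is then a special case of Theorem~\ref{thm1}.

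\section{Discussion}\label{sec3}

We have derived the first-order theory of AETEL and TETEL from the comparison
(\ref{key}). The exponential form of the weights is used only in the proof of its
second half, and the pseudo-observation is simply one more row of a matrix. In
particular, the proof of Theorem~\ref{thm1} holds unchanged for any positive
$a_n=o(n)$. No second derivatives or third moments are needed.

The argument does not address higher-order accuracy [Liu and Chen (2010)] or
misspecified models. Like the original statements, the theorems concern one fixed
voxel. Since (\ref{key}) is deterministic and its constants do not depend on the
dimension, it may also be useful when the number of voxels grows with $n$.

\appendix
\section{Assumptions and proofs of Theorems \ref{thm1} and \ref{thm2}}

\subsection{Assumptions}

As usual, suprema and approximate minimizers are taken to be measurable. The
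first four assumptions concern arbitrary random functions $g_1,\dots,g_n$, which
may be dependent and may change with $n$. None of them involves the likelihood.

\begin{enumerate}
\item[(C1)] The $g_i$ are continuously differentiable on a fixed open ball
$U\subset\Theta$ centered at $\theta_0$. The envelopes
$M_i=\sup_\Theta|g_i|+\sup_U|\partial_\theta g_i|$ satisfy
$\sum_{i\le n}M_i=O_p(n)$ and $\max_{i\le n}M_i=o_p(n)$.
\item[(C2)] For every $\varepsilon>0$ there is a $c>0$ such that
$\Pr\{\inf_{|\theta-\theta_0|\ge\varepsilon}|\bar g(\theta)|\ge c\}\to1$.
\item[(C3)] For a positive definite $V$, we have
$\sqrt n\,\bar g(\theta_0)\to N(0,V)$ in distribution,
$n^{-1}\sum_{i\le n}g_i(\theta_0)^{\otimes2}=V+o_p(1)$, and
$\max_{i\le n}|g_i(\theta_0)|=o_p(\sqrt n)$.
\item[(C4)] For a matrix $D$ of rank $p$, we have
$\sup_{|\theta-\theta_0|\le\delta_n}|\partial_\theta\bar g(\theta)-D|=o_p(1)$
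whenever $\delta_n\to0$.
\end{enumerate}

For TETEL, let $S=\{d'\in\mathcal N:\theta_0(d')=\theta_0(d)\}$ and
$g_i^*=\sum_{d'\in S}g_i(\cdot\,;d')$.

\begin{enumerate}
\item[(C5)] For each $d'\in\mathcal N$, the $g_i(\cdot\,;d')$ satisfy (C1)--(C4) at
$\theta_0(d')$. The $g_i^*$ satisfy (C1)--(C4) at $\theta_0(d)$.
\item[(C6)] For each $d'\in\mathcal N$, the $g_i(\cdot\,;d')$ also satisfy (C1) on a
ball centered at $\theta_0(d)$. Moreover,
$\sum_{i\le n}\sup_\Theta|g_i(\theta;d)|^\gamma=O_p(n)$ for some $\gamma\in(1,2]$.
\end{enumerate}

The $g_i^*$ contain no estimated weights, so Section~\ref{verify} applies to them
as it does to a single voxel. The condition on them ensures that the pooled
equations identify $\theta_0(d)$ and that $\Sigma(d)$ exists.

\subsection{The finite-sample comparison}

Fix $\theta$. Let $G=G(\theta)$ be the $m\times r$ matrix with rows
$g_1^T,\dots,g_m^T$, let $P$ be the orthogonal projection onto its column space,
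and let $\one=(1,\dots,1)^T$. Define
\[
Q=|P\one|^2,\qquad\rho=\max_i\sqrt{P_{ii}}\le1 .
\]

\begin{lem}\label{lem1}
For every sample and every $\theta$, problem \textup{(\ref{tilt})} has a unique
solution, all its entries are positive, and \textup{(\ref{key})} holds.
\end{lem}

\begin{proof}
The feasible set is compact and convex, and it contains a positive multiple of
$(1,\dots,1,n/a_n)$. The objective is continuous and strictly convex, so there is
a unique minimizer $w$. No $w_i$ is zero: since $u\log u$ has slope $-\infty$ at
$0$, a small step toward the positive feasible point would lower the objective.
We also note that every $x$ in the column space of $G$ satisfies
\begin{equation}\label{col}
w^Tx=0,\qquad|\one^Tx|\le\sqrt Q\,|x|,\qquad\max_i|x_i|\le\rho|x| ,
\end{equation}
by feasibility and by the Cauchy--Schwarz inequality applied to $x=Px$.

\emph{First inequality.} Let $s_i=\{2(w_i-1-\log w_i)\}^{1/2}$, so that $|s|^2=L$.
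If $w_i\le1$, the logarithmic series gives $1-w_i\le s_i$. If $w_i\ge1$, the
exponential series gives $\log w_i\le s_i$, and $w_i-1=\log w_i+s_i^2/2$. In both
cases $|1-w_i|\le s_i+s_i^2/2$. Apply (\ref{col}) to $y=P\one$, which has length
$\sqrt Q$:
\[
Q=\sum_i(1-w_i)y_i\le\sum_i(s_i+s_i^2/2)|y_i|\le\sqrt Q\,(\sqrt L+\rho L/2).
\]

\emph{Second inequality.} At the positive minimizer, the gradient
$(1+\log w_i)_i$ lies in the span of $\one$ and the columns of $G$. Hence
$w_i=e^{x_i}/c$, where $x$ is in the column space and $c=m^{-1}\sum_ie^{x_i}$.
Since $\log c\le c-1$,
\[
L=2m\log c-2\sum_ix_i\le2\sum_i(e^{x_i}-1-x_i).
\]
For every real $u$,
\[
\max\{u^2,\ 2(e^u-1-u)\}\le(1+|u|)\,u(e^u-1).
\]
Indeed, for $u\ge0$ the power series give $u^2\le2(e^u-1-u)\le u(e^u-1)$. For
$u\le0$ we have $2(e^u-1-u)\le u^2$ and $1-e^u\ge|u|/(1+|u|)$.

Now put $T=\max(|x|,\sqrt L)$ and sum over $u=x_i$. By (\ref{col}) we have
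$\sum_ix_ie^{x_i}=0$, and therefore
\[
T^2\le(1+\rho T)\sum_ix_i(e^{x_i}-1)=-(1+\rho T)\,\one^Tx\le(1+\rho T)\sqrt Q\,T .
\]
Thus $(1-\rho\sqrt Q)T\le\sqrt Q$, and $\sqrt L\le T$ completes the proof.
\end{proof}

Since $(n-a_n)\bar g=G^T\one=G^TP\one$ and $\rho\le1$, the first inequality implies
\begin{equation}\label{global}
(n-a_n)\,|\bar g(\theta)|\le|G(\theta)|\,\bigl\{\sqrt{L(\theta)}+L(\theta)/2\bigr\}
\qquad\text{for all }\theta\in\Theta .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

Put $Z_n=V^{-1/2}\sqrt n\,\bar g(\theta_0)$ and $A=V^{-1/2}D^T$. Then
$Z_n\to N(0,I_r)$ in distribution, and $A$ has rank $p$.

\begin{lem}\label{lem2}
Assume \textup{(C1)--(C4)}. Let $\theta_n\in\Theta$ be random and
$h_n=\sqrt n(\theta_n-\theta_0)$.
\begin{enumerate}
\item[\textup{(i)}] If $L(\theta_n)=O_p(1)$, then $h_n=O_p(1)$.
\item[\textup{(ii)}] If $h_n=O_p(1)$, then $L(\theta_n)=|Z_n+Ah_n|^2+o_p(1)$.
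\end{enumerate}
\end{lem}

\begin{proof}
The pseudo-observation has envelope $M_m=a_nn^{-1}\sum_{i\le n}M_i=O_p(a_n)$. By
(C1), $K_n=(\sum_{i\le m}M_i^2)^{1/2}$ is therefore $o_p(n)$, and
\begin{equation}\label{lip}
|G(\theta)|\le K_n\ \text{ on }\Theta,\qquad
|G(\theta)-G(\theta_0)|\le K_n|\theta-\theta_0|\ \text{ on }U .
\end{equation}
By (C3), $g_m(\theta_0)=O_p(a_n/\sqrt n)=o_p(\sqrt n)$, so at $\theta_0$ we have
\begin{equation}\label{gram}
n^{-1}G^TG=V+o_p(1),\qquad\max_{i\le m}|g_i|=o_p(\sqrt n).
\end{equation}
If $\theta_n\to\theta_0$ in probability, then integrating along the segment from
$\theta_0$ to $\theta_n$ and using (C4) gives
\begin{equation}\label{lin}
\sqrt n\,\bar g(\theta_n)=\sqrt n\,\bar g(\theta_0)+\{D^T+o_p(1)\}h_n .
\end{equation}

(i) By (\ref{global}), $|\bar g(\theta_n)|\le O_p(n^{-1})|G(\theta_n)|$. The first
bound in (\ref{lip}) makes this $o_p(1)$, so $\theta_n\to\theta_0$ in probability by
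(C2). The second bound in (\ref{lip}), with $|G(\theta_0)|=O_p(\sqrt n)$, now gives
$\sqrt n\,|\bar g(\theta_n)|\le O_p(1)+o_p(1)|h_n|$. By (\ref{lin}), $|D^Th_n|$ obeys
a bound of the same form. As $D^T$ is injective, $h_n=O_p(1)$.

(ii) By (\ref{lip}), $|G(\theta_n)-G(\theta_0)|=o_p(\sqrt n)$, so (\ref{gram}) also
holds at $\theta_n$. At that point, with probability tending to one, $G^TG$ is
invertible and
\begin{align*}
\rho^2&=\max_{i\le m}g_i^T(G^TG)^{-1}g_i=o_p(1),\\
Q&=(n-a_n)^2\,\bar g^T(G^TG)^{-1}\bar g=|Z_n+Ah_n|^2+o_p(1)=O_p(1),
\end{align*}
where we used (\ref{lin}). The second inequality of (\ref{key}) gives
$\sqrt L\le\sqrt Q+o_p(1)$. In particular $L=O_p(1)$, so the first gives
$\sqrt Q\le\sqrt L+o_p(1)$. Hence $L=Q+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $W$ be a linear subspace of $\mathbb R^p$, and let $\Pi_W$ be the orthogonal
projection onto $AW$. Define $h_n^*\in W$ by $Ah_n^*=-\Pi_WZ_n$, so that
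$h_n^*=O_p(1)$. Let $L_W$ be the infimum of $L$ over $\Theta\cap(\theta_0+W)$, and
let $\theta_n$ be any point of this set with $L(\theta_n)=L_W+o_p(1)$.

The point $\theta_0+h_n^*/\sqrt n$ belongs to the same set with probability tending
to one. Comparing with it and using Lemma~\ref{lem2}(ii), we get
\[
L(\theta_n)\le|(I-\Pi_W)Z_n|^2+o_p(1).
\]
So $h_n=O_p(1)$ by Lemma~\ref{lem2}(i). Lemma~\ref{lem2}(ii) and Pythagoras' theorem
then give
\[
L(\theta_n)=|(I-\Pi_W)Z_n|^2+|A(h_n-h_n^*)|^2+o_p(1).
\]
The last two displays together imply
\begin{equation}\label{final}
h_n=h_n^*+o_p(1),\qquad L_W=|(I-\Pi_W)Z_n|^2+o_p(1).
\end{equation}

Take $W=\mathbb R^p$ and write $\Pi$ for $\Pi_W$. Then
$h_n^*=-(A^TA)^{-1}A^TZ_n$ and $A^TA=DV^{-1}D^T$, which proves (a). The projection
$I-\Pi$ has rank $r-p$, which proves (c). Under $H_0$, the constraint
$R\theta=\mathbf b_0$ says that $\theta-\theta_0\in\ker R$. Subtracting two instances
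of (\ref{final}) gives
\[
\LR_{\Ae}=Z_n^T(\Pi-\Pi_{\ker R})Z_n+o_p(1).
\]
The matrix $\Pi-\Pi_{\ker R}$ is an orthogonal projection of rank
$p-(p-c_0)=c_0$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We first determine the limits of the weights (\ref{omega}). By
Lemma~\ref{lem2}(ii) at $\theta_0(d)$, we have $\inf_\theta L(\theta;d)=O_p(1)$.

If $d'\in S$, then $\hat\theta_{\Ae}(d')-\theta_0(d)=O_p(n^{-1/2})$ by
Theorem~\ref{thm1}. Lemma~\ref{lem2}(ii) gives $L(\hat\theta_{\Ae}(d');d)=O_p(1)$.
Since $C_n\to\infty$, it follows that $\omega(d';d)=1+o_p(1)$.

If $d'\notin S$, then $\hat\theta_{\Ae}(d')\to\theta_0(d')\ne\theta_0(d)$ in
probability. By (C2) there is a $c>0$ with
$|\bar g(\hat\theta_{\Ae}(d');d)|\ge c$ with probability tending to one. The
$\ell^2$ norm is at most the $\ell^\gamma$ norm, so (C6) gives, at voxel $d$,
\[
\sup_\Theta|G(\theta)|=O_p(n^{1/\gamma})+O_p(a_n)=O_p(n^{1/\gamma}).
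\]
Fix $0<\eta<1-1/\gamma$. By (\ref{global}), $L(\hat\theta_{\Ae}(d');d)\ge n^\eta$ with
probability tending to one. Since $C_n=O(\log n)$, we obtain
$\omega(d';d)=o_p(n^{-k})$ for every $k$.

It follows that
\[
e_i:=\tilde g_i-g_i^*=\sum_{d'\in\mathcal N}\varepsilon_{d'}\,g_i(\cdot\,;d'),
\]
where the coefficients $\varepsilon_{d'}$ do not depend on $i$ or $\theta$, and are
$o_p(1)$ for $d'\in S$ and $o_p(n^{-1})$ for $d'\notin S$. Let $U$ be the smallest of
the balls in (C6), and let $\bar e=n^{-1}\sum_{i\le n}e_i$. We check (C1)--(C4) for
the $\tilde g_i$.

Condition (C1) holds by (C6), because the weights are at most one. The envelope
bounds also give $\sup_\Theta|\bar e|+\sup_U|\partial_\theta\bar e|=o_p(1)$, so (C2)
and (C4) pass from $g_i^*$ to $\tilde g_i$. Finally, at $\theta_0(d)$,
\[
\sqrt n\,\bar e=o_p(1),\qquad\sum_{i\le n}|e_i|^2=o_p(n).
\]
For the terms with $d'\in S$, this follows from (C3) at voxel $d'$. For the others,
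it follows from $|\varepsilon_{d'}|\sum_i|g_i(\theta_0(d);d')|=o_p(1)$. By Slutsky's
theorem and the Cauchy--Schwarz inequality, (C3) also passes from $g_i^*$ to
$\tilde g_i$.

Thus the $\tilde g_i$ satisfy (C1)--(C4), with the same limit matrices as the
$g_i^*$. Parts (a) and (b) of Theorem~\ref{thm1} complete the proof. \qed

\subsection{Verification of the assumptions for independent subjects}\label{verify}

The following lemma is routine, and is included to make the paper self-contained.
Write $\osc(f;\theta,\delta)=\sup\{|f(\theta')-f(\theta)|:\theta'\in\Theta,\
|\theta'-\theta|\le\delta\}$.

\begin{lem}\label{lem3}
Let $\mathbf z_1,\mathbf z_2,\dots$ be independent, let $\Theta$ be compact, and let
the $g_i$ be continuously differentiable on an open ball $U\subset\Theta$ centered
at $\theta_0$. Then \textup{(C1)--(C4)} hold provided that:
\begin{enumerate}
\item[\textup{(i)}] $Eg_i(\theta_0)=0$ for all $i$, and
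$\liminf_n|E\bar g(\theta)|>0$ for each $\theta\ne\theta_0$;
\item[\textup{(ii)}] $E\partial_\theta\bar g(\theta_0)\to D$ of rank $p$, and
$n^{-1}\sum_{i\le n}E\{g_i(\theta_0)^{\otimes2}\}\to V$ positive definite;
\item[\textup{(iii)}] the sequences $M_i$ and $|g_i(\theta_0)|^2$ are uniformly
integrable;
\item[\textup{(iv)}] as $\delta\to0$, $\sup_iE\osc(g_i;\theta,\delta)\to0$ for each
$\theta$, and $\sup_iE\osc(\partial_\theta g_i;\theta_0,\delta)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Independent, uniformly integrable variables $Y_i$ obey the weak law
$n^{-1}\sum_{i\le n}(Y_i-EY_i)=o_p(1)$, by truncation and Chebyshev's inequality.
They also satisfy
\[
\Pr\Bigl(\max_{i\le n}|Y_i|>\varepsilon n\Bigr)
\le\varepsilon^{-1}\sup_iE\bigl[|Y_i|;\,|Y_i|>\varepsilon n\bigr]\to0 .
\]
These two facts give (C1) and the last two parts of (C3). Condition (iii) implies
Lindeberg's condition, which gives the first part. The weak law for
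$\partial_\theta g_i(\theta_0)$, together with (iv) and Markov's inequality, gives
(C4).

For (C2), fix $\theta\ne\theta_0$. Choose $c>0$ with
$\liminf_n|E\bar g(\theta)|>2c$, and then $\delta>0$ with
$\sup_iE\osc(g_i;\theta,\delta)<c$. The weak law applies to the $g_i(\theta)$ and to
these oscillations, which are at most $2M_i$. Hence $|\bar g|\ge c$ throughout the
$\delta$-ball about $\theta$, with probability tending to one. Finitely many such
balls cover the compact set $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$.
\end{proof}

For i.i.d.\ subjects, (iii) is just integrability, and (iv) follows from continuity
by dominated convergence. This gives the conditions listed after
Theorem~\ref{thm1}. If smoothness and domination are assumed only near $\theta_0$,
as in Qin and Lawless (1994), take $\Theta$ to be a small closed ball about
$\theta_0$. Condition (i) then holds because $D$ has rank $p$, and
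Theorem~\ref{thm1} applies to the minimizers over that ball.

\end{document}
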